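\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}[1]{\,\mathrm{d}#1}
\newcommand{\Fde}{F_{\mathrm{DE}}}
\newcommand{\fde}{f_{\mathrm{DE}}}
\newcommand{\lambdamax}{\lambda_{\mathrm{max}}}
\newcommand{\lambdamin}{\lambda_{\mathrm{min}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\rmRe}{Re}
\DeclareMathOperator{\rmIm}{Im}
\DeclareMathOperator{\asinh}{asinh}

\title{A Short Proof of the Convergence Rate of the Double Exponential Formula for Fractional Powers of Hermitian Positive Definite Matrices}
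\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the convergence rate, found by Tatsuoka, Sogabe, Miyatake, Kemmochi, and Zhang, of the double exponential (DE) formula for $A^\alpha$.
Here $0<\alpha<1$, and $A$ is Hermitian positive definite and scaled so that the product of its extreme eigenvalues is $1$.
The proof rests on one elementary lower bound for the denominator of the integrand.
This bound supplies the strip of analyticity, its dependence on the eigenvalue, and an explicit error constant at the same time.
The original argument loses an arbitrarily small amount in the exponent.
We obtain the stated exponent without loss for $A\ne I$, and we show that some loss is unavoidable for $A=I$.
The accompanying truncation error bound, which holds for matrices with no eigenvalues on $(-\infty,0]$, is also derived in a few lines with the same constants.
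\end{abstract}

\section{Introduction}
Let $A\in\bbC^{n\times n}$ have no eigenvalues on $(-\infty,0]$, and let $0<\alpha<1$.
The principal power $A^\alpha=\exp(\alpha\log A)$ has the classical representation
\begin{equation}\label{eq:ir}
  A^\alpha=\frac{\sin(\alpha\pi)}{\alpha\pi}\int_0^\infty A(t^{1/\alpha}I+A)^{-1}\dd{t};
\end{equation}
see, e.g., \cite[Eq.~(1.4)]{HL}.
Tatsuoka, Sogabe, Miyatake, Kemmochi, and Zhang \cite{TSMKZ} evaluate \eqref{eq:ir} with the double exponential (DE) formula \cite{TM}: they substitute $t=\exp(\alpha\pi\sinh(x)/2)$ and apply the trapezoidal rule with mesh size $h$.
Their main convergence result \cite[Sect.~4.2]{TSMKZ}, on which their comparison with Gaussian quadrature is based, concerns Hermitian positive definite (HPD) matrices scaled so that $\lambdamax\lambdamin=1$.
It states that the discretization error is
\begin{equation}\label{eq:rate}
  \calO\left(\exp\left(-\frac{2\pi d_0(\sqrt{\kappa})}{h}\right)\right)\qquad(h\to0),
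\end{equation}
where $\kappa$ is the condition number of $A$ and
\begin{equation}\label{eq:d0}
  d_0(\lambda)=\arcsin\sqrt{\frac{B-\sqrt{B^2-\pi^4}}{\pi^2/2}},
  \qquad B=(\log\lambda)^2+\frac{5\pi^2}{4}.
\end{equation}

In this paper, we give a simpler proof of this result.
The argument in \cite{TSMKZ} needs three preparations before the error bound for the trapezoidal rule yields the rate.
The imaginary parts of all the poles of the integrand are computed and compared.
The two tails of the integrand are estimated separately in an appendix.
Finally, the monotonicity of \eqref{eq:d0} in $|\log\lambda|$ is invoked and illustrated by a graph.
We replace these three steps by one inequality (Lemma~\ref{lem:key}), whose proof uses the triangle inequality once and the Cauchy--Schwarz inequality once.
It involves a single auxiliary function, which is visibly monotone, and $d_0(\lambda)$ is the point at which this function reaches $\pi$.

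The same inequality also gives a stronger conclusion.
The argument in \cite{TSMKZ} works in a strip of half-width $d_0-\delta$, and so it establishes \eqref{eq:rate} with $d_0-\delta$ in place of $d_0$, for each small $\delta>0$.
Okayama and Setogawa \cite[Remark~2.2]{OS} pointed out this gap in the parallel analysis of the matrix logarithm.
We recover the estimate with $d_0-\delta$, with an explicit constant.
Because our inequality remains valid beyond the first pole, one residue then gives \eqref{eq:rate} itself for $A\ne I$.
The exception is necessary: \eqref{eq:rate} is false for $A=I$.

Several related estimates are known.
The model for our inequality is the bound
\[
  \bigl|1+\rme^{\pi\sinh(x+\rmi y)}\bigr|
  \ge\bigl(1+\rme^{\pi\sinh x\cos y}\bigr)\cos\Bigl(\frac{\pi}{2}\sin y\Bigr)
  \qquad(|y|<\pi/2)
\]
of Okayama, Matsuo, and Sugihara \cite{OMS}, which contains no eigenvalue parameter.
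Aceto and Novati \cite{AN} build on it to estimate line integrals for fractional powers of operators; they locate the poles separately and work in a strip narrower than the one the poles allow.
The work closest to ours is \cite[Lemma~3.2 and Thm.~3.3]{OS}, which bounds the corresponding line integrals for $\log A$ explicitly.
That bound starts from the known strip of analyticity, involves four auxiliary quantities and a separate monotonicity argument, and is stated below the first pole.
A different DE scheme, based on a contour integral, is analyzed in \cite{Rieder}.
The passage from line integrals and residues to the error of the trapezoidal rule is classical \cite{DoEl,TM,TW}, and we claim no novelty for it.

Section~\ref{sec:de} fixes the quadrature formulas.
Section~\ref{sec:trunc} reproves the other theoretical result of \cite{TSMKZ}, the truncation error bound.
Section~\ref{sec:conv}, which does not depend on Section~\ref{sec:trunc}, proves the convergence rate, and Section~\ref{sec:concl} concludes.
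The case $A=I$ is examined in Appendix~\ref{sec:app}.
No result of \cite{TSMKZ} is used in the proofs.

\textbf{Notation:}
We fix $\alpha\in(0,1)$.
The symbol $\|\cdot\|$ stands for any submultiplicative matrix norm and $\|\cdot\|_2$ for the 2-norm.
For an HPD matrix $A$, we write $\Lambda(A)$ for the spectrum, $\lambdamax$ and $\lambdamin$ for the extreme eigenvalues, and $\kappa=\lambdamax/\lambdamin$.
Results of \cite{TSMKZ} are numbered as in its arXiv version.

\section{DE formula}\label{sec:de}
The substitution $t=\exp(\alpha\pi\sinh(x)/2)$ turns \eqref{eq:ir} into $A^\alpha=\int_{-\infty}^\infty\Fde(x)\dd{x}$, where
\[
  \Fde(x)=\frac{\sin(\alpha\pi)}{2}\,\rme^{\alpha\pi\sinh(x)/2}\cosh(x)\,
  A\bigl(\rme^{\pi\sinh(x)/2}I+A\bigr)^{-1}.
\]
The infinite trapezoidal sum with mesh size $h>0$ and offset $\tau\in\bbR$ is
\[
  S_{h,\tau}=h\sum_{k=-\infty}^\infty\Fde(\tau+kh).
\]
We call $\|A^\alpha-S_{h,\tau}\|_2$ the discretization error; the estimate \eqref{eq:rate} refers to $\tau=0$.
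In a computation, one keeps only a finite interval $[l,r]$ and uses the $m$-point formula
\[
  T_m=\frac h2\bigl(\Fde(l)+\Fde(r)\bigr)+h\sum_{k=1}^{m-2}\Fde(l+kh),
  \qquad h=\frac{r-l}{m-1}.
\]

\section{Truncation error}\label{sec:trunc}
The following bound is \cite[Lemma~3.1]{TSMKZ}.
It is proved there by integrating two Neumann series term by term, a technique from \cite{Cardoso}.
The identity that generates the series is already enough.

\begin{proposition}\label{prop:trunc}
Suppose that $A$ has no eigenvalues on $(-\infty,0]$.
Put $a=\exp(\alpha\pi\sinh(l)/2)$ and $b=\exp(\alpha\pi\sinh(r)/2)$.
If $a\le(2\|A^{-1}\|)^{-\alpha}$ and $b\ge(2\|A\|)^\alpha$, then
\[
  \norm{A^\alpha-\int_l^r\Fde(x)\dd{x}}
  \le\frac{\sin(\alpha\pi)}{\alpha\pi}
  \left[\Bigl(\|I\|+\frac{\alpha}{1+\alpha}\Bigr)a
  +\frac{\alpha(3-2\alpha)\|A\|}{(1-\alpha)(2-\alpha)}\,b^{1-1/\alpha}\right].
\]
\end{proposition}

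\begin{proof}
For $\|X\|\le1/2$, the matrix $Z=X(I+X)^{-1}$ satisfies $Z=X-XZ$.
This gives first $\|Z\|\le2\|X\|$ and then $\|Z\|\le\|X\|(1+2\|X\|)$.
The integrand $Y(t)=A(t^{1/\alpha}I+A)^{-1}$ of \eqref{eq:ir} equals $I-Z$ for $X=t^{1/\alpha}A^{-1}$, and it equals $Z$ for $X=t^{-1/\alpha}A$.
By assumption, $2\|X\|\le(t/a)^{1/\alpha}$ in the first case and $2\|X\|\le(b/t)^{1/\alpha}$ in the second.
Hence,
\[
  \|Y(t)\|\le\|I\|+(t/a)^{1/\alpha}\quad(t\le a),\qquad
  \|Y(t)\|\le\|A\|t^{-1/\alpha}\bigl(1+(b/t)^{1/\alpha}\bigr)\quad(t\ge b).
\]
Integration over $[0,a]$ and $[b,\infty)$ gives the claim.
\end{proof}

For the 2-norm and a tolerance $\epsilon>0$, take the largest admissible $a$ and the smallest admissible $b$ for which each of the two terms contributes at most $\epsilon/4$.
This is the interval of \cite[Prop.~3.1]{TSMKZ}, and its truncation error is at most $\epsilon/2$.

\section{Convergence rate for HPD matrices}\label{sec:conv}
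For an HPD matrix $A$, unitary diagonalization gives
\begin{equation}\label{eq:reduce}
  \|A^\alpha-S_{h,\tau}\|_2=\max_{\lambda\in\Lambda(A)}|E_{h,\tau}(\lambda)|,
  \qquad
  E_{h,\tau}(\lambda)=h\sum_{k=-\infty}^\infty\fde(\tau+kh,\lambda)-\lambda^\alpha,
\end{equation}
where the scalar integrand is
\begin{equation}\label{eq:fde}
  \fde(z,\lambda)=\frac{\sin(\alpha\pi)}{\pi}\,\lambda^\alpha\,
  \frac{\rme^{\alpha w}}{1+\rme^{w}}\,w'(z),
  \qquad w=w(z)=\frac\pi2\sinh z-\log\lambda.
\end{equation}
We estimate $E_{h,\tau}(\lambda)$ in Section~\ref{subs:scalar} and return to matrices in Section~\ref{subs:matrix}.

\subsection{Discretization error for \texorpdfstring{$\lambda^\alpha$}{the scalar power}}\label{subs:scalar}
Let $\lambda>0$ and $z=x+\rmi y$ with $0\le y<\pi/2$.
Then $w=u+\rmi v$, where
\[
  u=\frac\pi2\sinh x\cos y-\log\lambda,\qquad v=\frac\pi2\cosh x\sin y.
\]
On each horizontal line, $u$ increases from $-\infty$ to $\infty$, and $1+\rme^w$ can vanish only at the one point where $u=0$.
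The next lemma shows that the value of $v$ at this point controls the integrand on the whole line.
This value is
\begin{equation}\label{eq:theta}
  \theta_\lambda(y)=\sqrt{(\log\lambda)^2\tan^2y+\frac{\pi^2}{4}\sin^2y}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\lambda>0$, $0\le y<\pi/2$, and $\theta=\theta_\lambda(y)$.
For all $x\in\bbR$,
\begin{equation}\label{eq:key}
  |1+\rme^w|\ge(1+\rme^u)\,|\cos(\theta/2)|\cos y.
\end{equation}
Consequently, if $\theta$ is not an odd multiple of $\pi$, then
\begin{equation}\label{eq:L1}
  \int_{-\infty}^\infty|\fde(x+\rmi y,\lambda)|\dd{x}
  \le M_\lambda(y):=\frac{\lambda^\alpha}{|\cos(\theta/2)|\cos^2y}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\cosh^2x=\sinh^2x+1$, the number $v$ is the length of the vector
\[
  \Bigl((u+\log\lambda)\tan y,\ \frac\pi2\sin y\Bigr),
\]
and $\theta$ is the length of the same vector with $u$ replaced by $0$.
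The triangle inequality gives $|v-\theta|\le|u|\tan y$.
If $u=0$, then $v=\theta$, and \eqref{eq:key} follows from $|1+\rme^{\rmi\theta}|=2|\cos(\theta/2)|$.
Otherwise, put $\beta=(v-\theta)/2$, so that $|\sin\beta|\le|\beta|\le|\sinh(u/2)|\tan y$.
By the addition formula,
\[
  \cosh\frac u2\cos\frac\theta2
  =\Bigl[\cosh\frac u2\cos\frac v2\Bigr]\cos\beta
  +\Bigl[\sinh\frac u2\sin\frac v2\Bigr]\coth\frac u2\sin\beta.
\]
The brackets are the real and imaginary parts of $\cosh(w/2)$.
Thus, the Cauchy--Schwarz inequality gives
\[
  \cosh\frac u2\,\Bigl|\cos\frac\theta2\Bigr|
  \le\Bigl|\cosh\frac w2\Bigr|\sqrt{1+\frac{\sin^2\beta}{\sinh^2(u/2)}}
  \le\frac{|\cosh(w/2)|}{\cos y}.
\]
Multiplying by $2\rme^{u/2}\cos y$, we obtain \eqref{eq:key}.
For \eqref{eq:L1}, insert \eqref{eq:key} in \eqref{eq:fde}, and use $|w'(z)|\dd{x}\le\frac\pi2\cosh x\dd{x}=\mathrm{d}u/\cos y$ together with Euler's integral $\int_{-\infty}^\infty\rme^{\alpha u}(1+\rme^u)^{-1}\dd{u}=\pi/\sin(\alpha\pi)$.
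\end{proof}

By \eqref{eq:theta}, $\theta_\lambda(y)$ is strictly increasing in $y$ and, for $y>0$, in $|\log\lambda|$.
If $\lambda\ne1$, it runs from $0$ to $\infty$ on $[0,\pi/2)$, and
\begin{equation}\label{eq:thetad0}
  \theta_\lambda(d_0(\lambda))=\pi.
\end{equation}
Indeed, with $s=\sin^2y$, the equation $\theta_\lambda(y)=\pi$ reads $\frac{\pi^2}{4}s^2-Bs+\pi^2=0$.
The product of the roots is $4$, so $s$ is the smaller root, which gives \eqref{eq:d0}.
If $\lambda=1$, then $d_0(1)=\pi/2$ and $\theta_1(y)<\pi$ throughout.

\begin{proposition}\label{prop:scalar}
Let $\lambda>0$, $0<d<\pi/2$, $h>0$, and $\tau\in\bbR$. Then
\[
  |E_{h,\tau}(\lambda)|\le\frac{2M_\lambda(d)}{\rme^{2\pi d/h}-1}+
  \begin{cases}
    0&\text{if }\theta_\lambda(d)<\pi,\\[1ex]
    \dfrac{4\sin(\alpha\pi)\lambda^\alpha}{\rme^{2\pi d_0(\lambda)/h}-1}
    &\text{if }\pi<\theta_\lambda(d)<3\pi.
  \end{cases}
\]
In particular, $E_{h,\tau}(\lambda)=\calO(\rme^{-2\pi d_0(\lambda)/h})$ as $h\to0$ for every $\lambda\ne1$.
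\end{proposition}

\begin{proof}
Consider the strip $0\le y\le d$.
By \eqref{eq:key}, $\fde$ has no pole there in the first case; we then set $R=0$ and omit the terms containing $R$.
In the second case, its only pole is the point $p$ with $\rmIm p=d_0(\lambda)$ and $u=0$.
Since $w(p)=\rmi\pi$ and $w'(p)\ne0$, the pole is simple, and by \eqref{eq:fde} its residue is
\[
  R=-\frac{\sin(\alpha\pi)}{\pi}\lambda^\alpha\rme^{\rmi\alpha\pi}.
\]
Moreover, $|\rme^{\alpha w}/(1+\rme^w)|\le2\rme^{-\min\{\alpha,1-\alpha\}|u|}$ for $|u|\ge1$, so $\fde$ decays double exponentially as $x\to\pm\infty$, uniformly in the strip.
We may therefore move the path of the Fourier integral to $y=d$:
\begin{equation}\label{eq:shift}
  c(\xi):=\int_{-\infty}^\infty\fde(x,\lambda)\rme^{\rmi\xi x}\dd{x}
  =2\pi\rmi R\,\rme^{\rmi\xi p}
  +\rme^{-\xi d}\int_{-\infty}^\infty\fde(x+\rmi d,\lambda)\rme^{\rmi\xi x}\dd{x}.
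\end{equation}
By \eqref{eq:L1}, $|c(\xi)|\le2\pi|R|\rme^{-\xi d_0(\lambda)}+M_\lambda(d)\rme^{-\xi d}$ for $\xi>0$.
Also, $c(0)=\lambda^\alpha$ and $c(-\xi)=\overline{c(\xi)}$.
The trapezoidal sum is a continuous $h$-periodic function of $\tau$ whose Fourier coefficients $c(2\pi j/h)$ are absolutely summable.
Hence, it equals its Fourier series (Poisson summation):
\begin{equation}\label{eq:poisson}
  E_{h,\tau}(\lambda)=2\rmRe\sum_{j=1}^\infty c(2\pi j/h)\,\rme^{-2\pi\rmi j\tau/h}.
\end{equation}
Summing the two geometric series gives the bound.
For the last assertion, choose $d$ with $\theta_\lambda(d)=2\pi$.
\end{proof}

\subsection{Convergence rate for \texorpdfstring{$A^\alpha$}{the matrix power}}\label{subs:matrix}
The main result now follows from the monotonicity of $\theta_\lambda$.

\begin{theorem}\label{thm:main}
Let $A$ be HPD with $\lambdamax\lambdamin=1$, let $0<\alpha<1$, and put $D=d_0(\sqrt\kappa)$.
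\begin{enumerate}
\item[(i)] For all $d\in(0,D)$, $h>0$, and $\tau\in\bbR$,
\[
  \|A^\alpha-S_{h,\tau}\|_2
  \le\frac{2\kappa^{\alpha/2}}{\cos\bigl(\theta_{\sqrt\kappa}(d)/2\bigr)\cos^2d}\cdot
  \frac1{\rme^{2\pi d/h}-1}.
\]
\item[(ii)] If $A\ne I$, there are $d>D$ and $C>0$, depending only on $A$ and $\alpha$, such that for all $h>0$ and $\tau\in\bbR$,
\[
  \|A^\alpha-S_{h,\tau}\|_2
  \le\frac{4\sin(\alpha\pi)\kappa^{\alpha/2}}{\rme^{2\pi D/h}-1}+\frac{C}{\rme^{2\pi d/h}-1}.
\]
In particular, \eqref{eq:rate} holds for $A\ne I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $\lambda\in\Lambda(A)$ satisfies $|\log\lambda|\le\log\sqrt\kappa$, with equality exactly for the extreme eigenvalues.
In particular, $\lambda^\alpha\le\kappa^{\alpha/2}$.

If $d<D$, then $\theta_\lambda(d)\le\theta_{\sqrt\kappa}(d)<\pi$, and so $M_\lambda(d)\le M_{\sqrt\kappa}(d)$.
Proposition~\ref{prop:scalar} and \eqref{eq:reduce} give (i).

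If $A\ne I$, then $\kappa>1$ and $D<\pi/2$.
By \eqref{eq:thetad0}, $\theta_\lambda(D)=\pi$ for the extreme eigenvalues and $\theta_\lambda(D)<\pi$ for the others.
For $d$ slightly larger than $D$, the former fall under the second case of Proposition~\ref{prop:scalar} and the latter under the first.
This gives (ii) with $C=2\max_{\lambda\in\Lambda(A)}M_\lambda(d)$.
\end{proof}

The rate can also be expressed in terms of the number of abscissas.
We separate the tails as in \cite[Sect.~2.4]{OS}.

\begin{corollary}\label{cor:m}
Let $A\ne I$ and $D$ be as in Theorem~\ref{thm:main}.
Fix $l<r$, and let $\eta=\|A^\alpha-\int_l^r\Fde(x)\dd{x}\|_2$ be the truncation error.
There are constants $C_1$ and $C_2$, independent of $m\ge2$, such that
\[
  \|A^\alpha-T_m\|_2\le C_1\exp\Bigl(-\frac{2\pi D}{r-l}\,m\Bigr)+\Bigl(1+\frac{C_2}{m}\Bigr)\eta.
\]
\end{corollary}

\begin{proof}
With $h=(r-l)/(m-1)$, Theorem~\ref{thm:main}(ii) bounds $\|A^\alpha-S_{h,l}\|_2$ by the first term.
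The difference $S_{h,l}-T_m$ is the trapezoidal rule on $\bbR\setminus(l,r)$.
Integration by parts on each mesh interval gives
\[
  \|S_{h,l}-T_m\|_2\le\eta+\frac h2\int_{\bbR\setminus(l,r)}\|\Fde'(x)\|_2\dd{x}.
\]
The integral is finite because $|\partial_x\fde|\le(1+\frac\pi2\cosh x)\fde$, and it does not depend on $m$.
Since $\Fde(x)$ is positive definite, $\eta>0$, and the claim follows.
\end{proof}

Under the assumption of \cite[Sect.~4.2]{TSMKZ} that the truncation error is smaller than the discretization error, the second term is absorbed into the first.
This is the $m$-point estimate stated there.
For $A=I$, the same proof works with any $d<D$ in place of $D$, by Theorem~\ref{thm:main}(i).

\begin{remark}
The exponent and the leading constant in Theorem~\ref{thm:main}(ii) are sharp.
For $\lambda\ne1$, equations \eqref{eq:shift} and \eqref{eq:poisson} give
\[
  E_{h,0}(\lambda)=4\sin(\alpha\pi)\lambda^\alpha\rme^{-2\pi d_0(\lambda)/h}
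  \Bigl[\sin\Bigl(\alpha\pi+\frac{2\pi\rmRe p}{h}\Bigr)+o(1)\Bigr]\qquad(h\to0).
\]
Here $\rmRe p\ne0$, because $u=0$ at $p$ and $\log\lambda\ne0$.
Taking $\lambda=\lambdamax$, we find for $A\ne I$ that
$\limsup_{h\to0}\rme^{2\pi D/h}\|A^\alpha-S_{h,0}\|_2=4\sin(\alpha\pi)\kappa^{\alpha/2}$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We derived the convergence rate of the DE formula for $A^\alpha$, with $0<\alpha<1$ and $A$ an HPD matrix satisfying $\lambdamax\lambdamin=1$, from the inequality \eqref{eq:key}.
The function $\theta_\lambda$ in this inequality determines the strip of analyticity, identifies the slowest eigenvalues, and gives the error constant.
The rate \eqref{eq:rate} holds and is sharp for $A\ne I$.
For $A=I$, it holds with any smaller number in place of $d_0(1)$, but not with $d_0(1)$ itself.
A natural next step is to apply the same inequality to the bounds of \cite{OS} for the matrix logarithm.

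\appendix
\section{On the exceptional case \texorpdfstring{$A=I$}{A=I}}\label{sec:app}
This appendix is not needed for Theorem~\ref{thm:main}.
It shows that the assumption $A\ne I$ in part (ii) cannot be removed.
Recall that $2\pi d_0(1)=\pi^2$.

\begin{proposition}
For every $\alpha\in(0,1)$, we have $\limsup_{h\to0}\rme^{\pi^2/h}|E_{h,0}(1)|=\infty$.
\end{proposition}

\begin{proof}
The even part of $\fde(z,1)$ is
\[
  g(z)=\frac{\sin(\alpha\pi)}{4}\,\frac{\cosh((\alpha-1/2)w)}{\cosh(w/2)}\cosh z,
  \qquad w=\frac\pi2\sinh z.
\]
It is analytic for $|\rmIm z|<\pi/2$ and decays double exponentially in every narrower strip.
Its Fourier transform $\hat g(\xi)=\rmRe c(\xi)$ is even and bounded, and \eqref{eq:poisson} reads $E_{h,0}(1)=2\sum_{j\ge1}\hat g(2\pi j/h)$.
By \eqref{eq:shift} with $d=\pi/3$, the terms with $j\ge2$ contribute $\calO(\rme^{-4\pi^2/(3h)})$.

Suppose that $E_{h,0}(1)=\calO(\rme^{-\pi^2/h})$.
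Then $|\hat g(\xi)|\le K\rme^{-\pi|\xi|/2}$ on $\bbR$ for some $K$.
By the theorems of Cauchy and Plancherel, for $0<y<\pi/2$,
\begin{equation}\label{eq:plancherel}
  \int_{-\infty}^\infty|g(x+\rmi y)|^2\dd{x}
  =\frac1{2\pi}\int_{-\infty}^\infty|\hat g(\xi)|^2\rme^{2\xi y}\dd{\xi}
  \le\frac{K^2}{2\pi(\pi/2-y)}.
\end{equation}

Now consider the interval of those $x$ for which $1\le u\le2$.
Its length is
\[
  \asinh\frac{4}{\pi\cos y}-\asinh\frac{2}{\pi\cos y}\to\log2\qquad(y\to\pi/2).
\]
On this interval, $|\cosh z|\ge\sinh x\ge2/(\pi\cos y)$ and $|\cosh(w/2)|\le\cosh1$.
Furthermore, $|\cosh((\alpha-1/2)w)|$ equals $1$ if $\alpha=1/2$ and is at least $\sinh|\alpha-1/2|$ otherwise.
For $y$ near $\pi/2$, the left-hand side of \eqref{eq:plancherel} is therefore at least a fixed positive multiple of $(\cos y)^{-2}\ge(\pi/2-y)^{-2}$.
This contradicts \eqref{eq:plancherel} as $y\to\pi/2$.
\end{proof}

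\end{document}
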